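# A Square-Root Law for Graph Approximation of Metric Spaces with Thin Reeb Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact geodesic space in which the distance to a base point has a finite Reeb graph, with $\beta$ independent cycles and fibres of diameter at most $M$. Chazal and Sun proved that this graph is within Gromov-Hausdorff distance $(\beta+1)M$ of $X$. We determine, up to a constant factor, how far this bound can be improved by using other graphs. For every $\beta\ge 50$ and every $N$, we construct a space whose Reeb graphs have at most $\beta$ cycles and $M\le1$, and which is at distance at least $\sqrt\beta/500$ from every metric graph with at most $N$ cycles. Conversely, for $\beta\ge1$, lengthening the edges of the Reeb graph brings it within $33\sqrt\beta\,M$ of $X$. If $X$ only has to be mapped into a graph with additive distortion $O(M)$, then $O(\beta^2)$ cycles suffice and $\beta^{2-o(1)}$ can be necessary.

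## 1 Introduction

**Motivation.** Chazal and Sun [6] summarize a compact geodesic space $X$ by the Reeb graph $G$ of the distance to a root. Their guarantees rest on the inequality
$$d_{GH}(X,G)\le(\beta_1(G)+1)\,M, \tag{1}$$
valid when $G$ is finite, where $M$ is the largest diameter of a fibre of the quotient map $X\to G$. For a road network, $M$ plays the role of the width of a road and $\beta_1(G)$ counts the blocks, so the right-hand side can be very large.

This loss could come from the metric put on $G$, from the choice of $G$, or from the use of a graph at all. We ask how much of it remains when the approximating graph is arbitrary and its number of cycles is bounded by any function of $\beta_1(G)$.

**Contribution.** Call a compact geodesic space *$\beta$-thin* if, for every root, its Reeb graph is finite, has first Betti number at most $\beta$, and satisfies $M\le1$. Our main result is a lower bound.

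**Theorem 4.1.** *For all integers $\beta\ge50$ and $N\ge0$ there is a $\beta$-thin space $X$ such that $d_{GH}(X,H)\ge\sqrt\beta/500$ for every finite metric graph $H$ with $\beta_1(H)\le N$.*

The space must depend on $N$, since every compact geodesic space is a limit of finite graphs [3]. Two further results complete the picture.

- The bound is attained without adding any cycle. If $G$ is finite and $\beta=\beta_1(G)\ge1$, its edges can be lengthened so that the error is at most $33\sqrt\beta\,M$ (Theorem 3.1). Thus the metric of $G$ can always be corrected to order $\sqrt\beta\,M$, and no budget of cycles depending only on $\beta$ improves that order.
- Additional cycles do help if we only ask for a map of $X$ into a graph, which may then have parts far from the image. Distortion $O(M)$ is possible with $O(\beta^2)$ cycles (Proposition 5.2), and the exponent $2$ is optimal. More precisely, for fixed $\eta\in(0,1/3)$, large $\beta$ and $1\le D\le\beta^{1/3-\eta}$, some $\beta$-thin space needs more than $\beta^{2-\eta}/D^3$ cycles for distortion $D$ (Theorem 5.1).

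**Related work.** Mémoli, Okutan and Wang [14] compare the Reeb graph with the best graph of a given Betti number, and Gelbukh [10] refines their estimates using the corank of the fundamental group. The factors in these results are linear, as in (1).

In coarse graph theory, Nguyen, Scott and Seymour [16] showed that a quasi-isometry to a graph of bounded path-width becomes additive after reweighting the edges. Additive approximations for other restricted classes appear in [5, 17]. The closest earlier lower bound is due to Davies, Hatzel and Hickingbotham [8], who showed that reweighting does not give bounded error in general. Their examples have large girth and chromatic number, so their size is at least exponential in the error, and they exclude the reweightings of one given graph. Theorem 4.1 excludes all graphs with at most $N$ cycles and has the optimal order.

Several of our tools come from work on spanners and shortest paths:

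- Greedy selection of paths is a form of path buying [2].
- Paths alternating between two independent choices go back to Hesse [12].
- Counting subfamilies of unique shortest paths is the method of Abboud and Bodwin [1].
- Large families of such paths were built by Coppersmith and Elkin [7] and, in sparse graphs, by Kosowski, Uznański and Viennot [13].
- Lemma 5.3 adapts the parametric shortest path constructions of Carstensen [4] and Mulmuley and Shah [15], in a form that keeps the slopes small.

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds for the Gromov-Hausdorff distance. Section 5 treats maps into graphs, and Section 6 discusses what remains open.

## 2 Preliminaries: distortion, metric graphs and Reeb graphs

The *distortion* of a correspondence $R\subset X\times Y$ is the supremum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in R$. The distance $d_{GH}(X,Y)$ is half the infimum of these distortions. The distortion of a map is defined in the same way.

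Metric graphs are finite and connected, and may have multiple edges. The *number of cycles* of a graph means its first Betti number.

Let $X$ be a compact geodesic space, $r\in X$ a root and $d=d_X(r,\cdot)$. The Reeb graph $G$ is obtained by collapsing each path component of each level set of $d$. Let $\pi:X\to G$ be the quotient map, write $d=d_*\circ\pi$, and put $M=\sup_g\operatorname{diam}\pi^{-1}(g)$. When $G$ is finite, it carries a metric with the following properties [6, Sections 3.1 and 3.2]:

- $d_*$ maps each edge isometrically onto an interval;
- $\pi(r)$ is the only local minimum of $d_*$;
- $\pi$ is $1$-Lipschitz.

The $\alpha$-Reeb graphs of [6] have the same properties, so our upper bounds apply to them too. The words *up* and *down* refer to $d_*$.

For $a,b\in G$, let $\rho(a,b)$ be the largest distance between a point of $\pi^{-1}(a)$ and a point of $\pi^{-1}(b)$. Then $\rho$ satisfies the triangle inequality, and
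$$d_X(x,y)\le\rho(\pi x,\pi y)\le d_X(x,y)+2M. \tag{2}$$

We also use two standard facts. The Reeb graph of a piecewise linear function on a finite connected polyhedron is finite [9], and its first Betti number is at most that of the polyhedron [10].

## 3 Approximation of geodesic spaces with stretched Reeb graphs

**Theorem 3.1.** *Let $G$ be a finite Reeb or $\alpha$-Reeb graph of the distance to a root in a compact geodesic space $X$, with $\beta=\beta_1(G)\ge1$. There is a metric graph $H$, obtained from $G$ by lengthening edges, such that $d_{GH}(X,H)\le33\sqrt\beta\,M$.*

We first reduce the problem to $O(\beta)$ vertices. We then copy the lengths of $O(\sqrt\beta)$ geodesics of $X$ and penalize all the other edges.

### 3.1 The core and its tracks

Let $K$ be the subgraph left after repeatedly deleting pendant edges whose free end is not $\pi(r)$. Thus $G$ is $K$ with trees attached. Let $V$ consist of $\pi(r)$ and the points from which two edges of $K$ go down or two edges of $K$ go up.

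Every descending edge extends to a descending, hence simple, path to $\pi(r)$. So $d_*$ increases along the attached trees, and every point of $G$ with two descending directions belongs to $V$. Each point of $K\setminus V$ has exactly one upward and one downward direction in $K$. We regard $K$ as a graph with vertex set $V$. Each edge $e=ab$ is then monotone, of length $\ell_e=|d_*(a)-d_*(b)|$.

Every vertex other than $\pi(r)$ has a descending edge, and $K$ has $|V|-1+\beta$ edges. So at most $\beta$ vertices have more than one descending edge. The remaining non-root vertices have degree at least $3$. There are at most $2\beta-1$ of these, since $\sum_v(\deg v-2)=2\beta-2$ and only the root can be a leaf. Therefore
$$n:=|V|\le3\beta .$$

**Lemma 3.2.** *Let $\delta$ be a simple path of $G$ from $a$ to $b$ whose interior avoids $V$. Then $\rho(a,b)\le\operatorname{length}(\delta)+4M$. If $\delta$ is monotone, $4M$ can be replaced by $2M$.*

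*Proof.* We follow the lifting argument of [6]. Suppose that $\delta$ goes up from $a$ to $b$, and let $b'$ be an interior point. A geodesic from a point over $b'$ to $r$ projects to a descending path, which must follow $\delta$ down to $a$. So the fibres of $a$ and $b'$ contain points at distance $d_*(b')-d_*(a)$. By compactness the same holds with $b$ in place of $b'$, and (2) gives the monotone case.

In general, $d_*$ has no local maximum in the interior of $\delta$, so $\delta$ consists of at most two monotone arcs. ∎

**Lemma 3.3.** *Let $H$ be obtained from $G$ by stretching each edge $e$ of $K$ uniformly to a length in $[\ell_e,\ell_e+4M]$, and possibly adding edges between points of $V$. Suppose that $A\ge0$ and*
$$\rho(u,v)-2M\le d_H(u,v)\le\rho(u,v)+A\qquad(u,v\in V).$$
*Then $\pi:X\to H$ has distortion at most $A+10M$.*

*Proof.* A simple path of $G$ whose interior avoids $V$ meets the interior of at most one edge of $K$. Stretching therefore lengthens it by at most $4M$.

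Let $x,y\in X$. Cut a geodesic between them at its first and last points $x',y'$ over $V$. Since $\pi:X\to G$ is $1$-Lipschitz,
$$d_H(\pi x,\pi y)\le\big(d_X(x,x')+4M\big)+\big(d_X(x',y')+2M+A\big)+\big(d_X(y',y)+4M\big).$$

Conversely, cut a shortest path of $H$ from $\pi x$ to $\pi y$ at its first and last points in $V$. Apply Lemma 3.2 to the two outer parts and the hypothesis to the middle part. This gives $d_X(x,y)\le\rho(\pi x,\pi y)\le d_H(\pi x,\pi y)+10M$.

If either path misses $V$, the estimate for an outer part applies to the whole of it. ∎

A *track* is a simple edge path $P$ of $K$ together with a strictly monotone function $t$ on its vertices, such that for any two of its vertices the number $|ab|_P:=|t(a)-t(b)|$ is the distance between some point over $a$ and some point over $b$. By (2), and because $d$ is $1$-Lipschitz,
$$|ab|_P\le\rho(a,b)\le|ab|_P+2M,\qquad\text{and}\qquad \ell_e\le|ab|_P\ \text{ if } e=ab \text{ is an edge of }P. \tag{3}$$

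**Lemma 3.4.** *Any two vertices $u,v\in V$ are joined by a track.*

*Proof.* Let $\gamma$ be a unit speed geodesic from a point over $u$ to a point over $v$. Put $v_0=u$. Given $v_i$, let $t(v_i)$ be the last time at which $\pi\gamma$ visits it. If $v_i\ne v$, let $v_{i+1}$ be the next point of $V$ visited. The vertices obtained are distinct, consecutive ones are joined by an edge of $K$, and the process ends at $v$. The points $\gamma(t(v_i))$ realize the required distances. ∎

### 3.2 Choosing the lengths

Select tracks $P_1,\dots,P_k$ one after another, each having at least $\sqrt n$ vertices that lie on no earlier one, for as long as possible. Then $k\le\sqrt n$. The *colour* of a vertex is the least $i$ such that it lies on $P_i$, if there is one. Every track has fewer than $\sqrt n$ uncoloured vertices.

An edge $e=ab$ is *good* if, for some $i$, it is an edge of $P_i$ and both its ends have colour $i$. Give it length $|ab|_{P_i}$, which lies in $[\ell_e,\ell_e+2M]$ by (3) and Lemma 3.2. Give every other edge of $K$ length $\ell_e+4M$. Let $H$ be the resulting graph.

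**Lemma 3.5.** *For $u,v\in V$ we have $d_H(u,v)\ge\rho(u,v)-2M$.*

*Proof.* An edge $ab$ that is not good has length at least $\rho(a,b)+2M$, by Lemma 3.2. A run of good edges from $a$ to $b$ has a single colour $i$, so its length is at least $|ab|_{P_i}\ge\rho(a,b)-2M$. A path with $s$ edges that are not good has at most $s+1$ maximal runs. Summing and using the triangle inequality for $\rho$ gives the result. ∎

**Lemma 3.6.** *For $u,v\in V$ we have $d_H(u,v)\le\rho(u,v)+(26\sqrt n+10)M$.*

*Proof.* Let $P_{k+1}$ be a track from $u$ to $v$. A *leg of label $j$* is a subpath of $P_j$, possibly a single vertex, traversed in either direction. A leg from $a$ to $b$ has *cost* $|ab|_{P_j}+2M$, which is at least $\rho(a,b)$.

We maintain a walk from $u$ to $v$ divided into legs, starting with the single leg $P_{k+1}$. For $i=k,k-1,\dots,1$, in this order, we proceed as follows. If the walk meets $P_i$, cut it at its first and last vertices $a,b$ on $P_i$, and replace the part between them by the leg of $P_i$ from $a$ to $b$.

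The two cuts add at most $4M$ to the total cost. The part removed costs at least $|ab|_{P_i}$, by the triangle inequality for $\rho$ and (3). So each step adds at most $6M$ to the cost, and it adds at most two legs. The final walk has at most $2k+1$ legs and costs at most $\rho(u,v)+(6k+2)M$.

After step $i$, no interior vertex of a leg of label greater than $i$ lies on $P_i$. This remains true, because later steps only cut or delete such legs. So, in the final walk, the interior vertices of a leg of label $j\le k$ have colour $j$. All edges of such a leg, except possibly the first and the last, are good of colour $j$.

The legs of label $k+1$ are subpaths of $P_{k+1}$ with disjoint interiors. Their interior vertices are uncoloured, so there are fewer than $\sqrt n$ of them in total.

Hence, with at most $2(2k+1)+\sqrt n$ exceptions, each edge $ab$ in a leg of label $j$ has length exactly $|ab|_{P_j}$. By (3), each exception exceeds this value by at most $4M$. The walk therefore has length at most $\rho(u,v)+(22k+4\sqrt n+10)M$. ∎

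*Proof (of Theorem 3.1).* By Lemmas 3.3, 3.5 and 3.6, the surjection $\pi:X\to H$ has distortion at most $(26\sqrt{3\beta}+20)M$. Half of this is at most $33\sqrt\beta\,M$. ∎

## 4 Bounding the Gromov-Hausdorff distance from below

**Theorem 4.1.** *For all integers $\beta\ge50$ and $N\ge0$ there is a $\beta$-thin space $X$ such that $d_{GH}(X,H)\ge\sqrt\beta/500$ for every finite metric graph $H$ with $\beta_1(H)\le N$.*

We build a graph with two families of shortest paths that use every edge equally often, and we give one family faster lanes. A graph with few cycles cannot keep the lanes apart along a very long edge. It must therefore assign the same total length to both families.

### 4.1 Graphs with express lanes

Let $\Gamma_0$ be a connected simple graph with $E$ edges of positive integer length. An edge path is *rigid* if it is the unique shortest path between its ends. If two rigid paths meet, their intersection is a path.

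Fix integers $\tau\ge1$ and $L\ge E+9\tau$, and let $\Gamma$ be $\Gamma_0$ with all lengths multiplied by $L$. We write $\ell(P)$ for the length of a path in $\Gamma$ and $|P|$ for its number of edges.

Let $S$ be a finite family of rigid paths, with repetitions allowed. For each $P\in S$, glue a strip $P\times[0,\tau/2]$ to $\Gamma$ along $P\times\{0\}$. A *staircase* is a finite concatenation of horizontal and vertical segments, where segments of $\Gamma$ count as horizontal. Segments have their usual length, with one exception: the top side of a strip is uniformly shortened by $1$ over each edge.

Let $X=X(S)$ be this complex, with distances given by the infimum of the lengths of staircases. It is a compact length space, hence geodesic.

Let $p:X\to\Gamma$ be the vertical projection. Its fibres have diameter at most $\tau$. It is $1$-Lipschitz into the graph $\Gamma^-$ obtained by shortening every edge of $\Gamma$ by $1$. So it is $2$-Lipschitz into $\Gamma$, and
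$$d_\Gamma(px,py)-E\le d_X(x,y)\le d_\Gamma(px,py)+\tau. \tag{4}$$

**Lemma 4.2.** *For every root $r\in X(S)$, the Reeb graph is finite, has at most $\beta_1(\Gamma)$ cycles, and satisfies $M\le17\tau$.*

*Proof.* Since $X$ deformation retracts to $\Gamma$, the first two claims follow once $d$ is known to be piecewise linear. We use Hanan's grid argument [11]. For $x\in X$, consider the grid formed by $\Gamma$, the top sides, the horizontal lines at the heights of $r$ and $x$, and the fibres of $p$ over the vertices, $p(r)$ and $p(x)$.

Take a staircase from $r$ to $x$. A maximal horizontal or vertical run that is not in the grid can be slid parallel to itself, until it reaches the grid or an adjacent segment vanishes. The length varies affinely during the slide, and can only drop on arrival at a top side. So one of the two directions does not increase it. Repeating this shows that $d(x)$ is the distance from $r$ to $x$ in the grid.

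The grid lines that do not depend on $x$ cut $X$ into finitely many cells. As $x$ moves in an open cell, the grid keeps its combinatorial type and its edge lengths vary affinely. On each cell, $d$ is thus a minimum of finitely many affine functions.

Now let $F$ be a path component of a level set. Suppose that $p(F)$ contains a segment $I$ of an edge, of length greater than $4\tau$, whose interior avoids $p(r)$. Take $x\in F$ over the midpoint of $I$. A geodesic from $x$ to $r$ passes through a point $x'$ over an end of $I$, and $d(x)-d(x')>\tau$ because $p$ is $2$-Lipschitz. But $x'$ is within $\tau$ of a point of $F$, a contradiction.

So $p(F)$ contains no segment of an edge longer than $8\tau$, and in particular no whole edge. Every arc in $p(F)$ then has length at most $16\tau$, and (4) gives $\operatorname{diam}F\le17\tau$. ∎

**Lemma 4.3.** *Let $P$ be a rigid path with ends $a,b$.*

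1. *If $P\in S$, then $d_X(a,b)\le\ell(P)-|P|+\tau$.*
2. *If $P$ shares at most $\tau$ edges with each member of $S$, then $d_X(a,b)=\ell(P)$.*

*Proof.* For the first claim, follow the top side of the strip of $P$.

For the second, let $\Gamma'$ be obtained from $\Gamma$ by shortening each edge outside $P$ by $1$. In $\Gamma$, every other simple path from $a$ to $b$ is longer than $P$ by at least $L\ge E$. Hence $d_{\Gamma'}(a,b)=\ell(P)$.

Split a staircase from $a$ to $b$ into pieces in $\Gamma$ and excursions into single strips. A piece that does not reach a top side is at least as long as its projection to $\Gamma'$. Consider an excursion from $z$ to $z'$ that reaches the top of the strip of $P'$. Its vertical length is at least $\tau$. Its horizontal length is at least the $\Gamma^-$-length of $P'$ between $z$ and $z'$, which is at least $d_{\Gamma'}(z,z')-\tau$ by the hypothesis.

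Summing over the pieces gives $d_X(a,b)\ge d_{\Gamma'}(a,b)$. The path $P$ itself gives the reverse inequality. ∎

### 4.2 Bottlenecks in graphs with few cycles

**Lemma 4.4.** *Let $H$ be a metric graph with $\beta_1(H)\le N$. Suppose that $\Gamma$ and $H$ have a correspondence of distortion at most $\Delta>0$, and that $L\ge100(N+1)\Delta$. Choose a corresponding point $y'\in H$ for every $y\in\Gamma$. For each rigid path $P$ from $a$ to $b$, choose a geodesic $\gamma_P$ from $a'$ to $b'$.*

*Then there are points $z_e\in H$, indexed by the edges of $\Gamma$, such that every $\gamma_P$ passes through the points $z_e$, $e\in P$, in the order of the edges of $P$.*

*Proof.* For $y\in P$ at distance at least $\Delta$ from $b$, let $\gamma_P(y)$ be the point of $\gamma_P$ at distance $d_\Gamma(a,y)$ from $a'$. We first show that
$$d_H(\gamma_P(y),y')\le5\Delta. \tag{5}$$

Let $w\in\Gamma$ correspond to $\gamma_P(y)$. Then $d_\Gamma(a,w)+d_\Gamma(w,b)\le\ell(P)+3\Delta$. Concatenate shortest paths from $a$ to $w$ and from $w$ to $b$, and cancel the backtracking at $w$. The result is an edge walk whose length is a multiple of $L$ and is smaller than $\ell(P)+L$. By rigidity it is $P$. So $w$ is within $3\Delta/2$ of $P$. Since $|d_\Gamma(a,w)-d_\Gamma(a,y)|\le\Delta$, we get $d_\Gamma(w,y)\le4\Delta$, and (5) follows.

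Choose a set $Z\subset H$ of at most $N$ points that meets every simple closed curve. Let $e$ be an edge of some rigid path; the other edges impose no condition. Mark $N+1$ points on $e$, at least $100\Delta$ apart and at least $50\Delta$ from its ends. The closed balls of radius $49\Delta$ around the corresponding points of $H$ are disjoint. For one marked point $y$, the ball $U$ around $y'$ therefore misses $Z$, and so is a tree.

Let $y_-,y_+\in e$ be the points at distance $20\Delta$ from $y$. Then $y'_-$ and $y'_+$ are within $21\Delta$ of $y'$ and at least $39\Delta$ apart. Choose $z_e$ on the arc of $U$ joining them, at equal $d_H$-distance from both. This distance exceeds $19\Delta$.

Let $P$ be any rigid path through $e$. Go from $y'_-$ to $\gamma_P(y_-)$ by a geodesic, follow $\gamma_P$ to $\gamma_P(y_+)$, and go to $y'_+$ by a geodesic. By (5), this path stays within $26\Delta$ of $y'$. It lies in the tree $U$, so it contains $z_e$. Its first and last parts have length at most $5\Delta$, so $z_e$ lies on $\gamma_P$ between $\gamma_P(y_-)$ and $\gamma_P(y_+)$. This also gives the stated order. ∎

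### 4.3 Two families of lines

Let $m\ge5$. For each $(t,x)\in\{1,\dots,m\}^2$ take two oriented edges $A(t,x)$ and $B(t,x)$ of length $1$, called *gates*. All gates are disjoint. The graph $\Gamma_0$ is obtained by adding the following *links*, whenever both ends exist:

- for $\sigma=\pm1$, a link of *sign* $\sigma$ and length $5$ from the head of $A(t,x)$ to the tail of $B(t,x+\sigma)$;
- for $j=1,2$, a link of *step* $j$ from the head of $B(t,x)$ to the tail of $A(t+j,x)$, of length $2$ if $j=1$ and $8$ if $j=2$.

Distances ignore the orientations.

For fixed $x$, the links of steps $1$ and $2$ connect all gates $A(t,x)$ with $t>1$ and $B(t,x)$ with $t<m$. The signed links join these groups to each other and to the remaining gates. So $\Gamma_0$ is connected. It has $2m^2$ gates and $4m^2-5m$ links, whence $\beta_1(\Gamma_0)=2m^2-5m+1$.

The gates, the links of sign $\sigma$ and the links of step $j$ form a disjoint union of oriented paths, which we call the *lines of type* $(\sigma,j)$. Each line begins and ends with a gate. The number of lines of this type is $2m^2-m(m-1)-m(m-j)=(j+1)m$.

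**Lemma 4.5.** *Every line is rigid. Two lines of different types share at most three edges.*

*Proof.* Fix $(\sigma,j)$. Put $(\mu,\nu)=(5,4)$ if $j=1$, and $(\mu,\nu)=(7,1)$ if $j=2$. Define $\phi$ to be $\mu t+\nu\sigma x$ at the tail of $A(t,x)$ and $\mu t+\nu\sigma x+6-\nu$ at the tail of $B(t,x)$. Let $\phi$ increase by $1$ along each gate. Its increments along the links are as follows.

| link | sign $\sigma$ | sign $-\sigma$ | step 1 | step 2 |
|---|---|---|---|---|
| length | 5 | 5 | 2 | 8 |
| increment if $j=1$ | 5 | $-3$ | 2 | 7 |
| increment if $j=2$ | 5 | 3 | 1 | 8 |

On every edge, the change of $\phi$ is at most the length. Equality holds only when a line of type $(\sigma,j)$ is followed forwards. This proves rigidity.

Two consecutive links of a line determine its type. So the intersection of two lines of different types, if nonempty, is a path with at most one link. ∎

*Proof (of Theorem 4.1).* Take $m=\lfloor\sqrt{\beta/2}\rfloor$, $\tau=3$, $\Delta=m+E$ and $L=100(N+1)\Delta$. Let $\mathcal P$ be the family of lines of types $(+1,1)$ and $(-1,2)$. Let $\mathcal Q$ be the family of lines of types $(-1,1)$ and $(+1,2)$. A path is counted once for each type that it has.

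Each family has $5m$ members, and covers every link once and every gate twice. In particular, the two families have the same total length.

Let $X=X(\mathcal P)$, and write $a_P,b_P$ for the first and last vertices of a line $P$. By Lemmas 4.3 and 4.5,
$$\sum_{Q\in\mathcal Q}d_X(a_Q,b_Q)-\sum_{P\in\mathcal P}d_X(a_P,b_P)\ \ge\ \sum_{P\in\mathcal P}(|P|-3)=8m^2-20m. \tag{6}$$

Suppose that $\beta_1(H)\le N$ and that $R\subset X\times H$ is a correspondence of distortion $D<4m/5-2$. By (4), projecting $R$ gives a correspondence between $\Gamma$ and $H$ of distortion at most $\Delta$. Apply Lemma 4.4, choosing each $y'$ so that $(y,y')\in R$. For a line $P$ with gates $g_1,\dots,g_s$ we obtain
$$d_H(a_P',b_P')=d_H(a_P',z_{g_1})+\sum_{i<s}d_H(z_{g_i},z_{g_{i+1}})+d_H(z_{g_s},b_P').$$

The first term depends only on $g_1$, the last only on $g_s$, and each middle term only on a link. In either family, the number of lines starting at a gate is $2$ minus the number of links entering it. The same holds for the lines ending at a gate and the links leaving it. Hence
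$$\sum_{Q\in\mathcal Q}d_H(a_Q',b_Q')=\sum_{P\in\mathcal P}d_H(a_P',b_P').$$
Comparing with (6) gives $10mD\ge8m^2-20m$, a contradiction. Thus $d_{GH}(X,H)\ge2m/5-1\ge m/5$.

By Lemma 4.2, dividing the metric of $X$ by $51$ makes it $\beta$-thin. Since $m\ge\frac56\sqrt{\beta/2}$, the lower bound becomes $m/255\ge\sqrt\beta/500$. ∎

## 5 Mapping thin spaces into graphs

A map into a graph need not come close to every point of the graph. Long independent edges can then be added, and the obstruction of Lemma 4.4 disappears. We show that many such edges can be needed.

**Theorem 5.1.** *For every $\eta\in(0,1/3)$ there is $\beta_0$ with the following property. For $\beta\ge\beta_0$ and $1\le D\le\beta^{1/3-\eta}$, some $\beta$-thin space admits no map of distortion at most $D$ into a finite metric graph with at most $\beta^{2-\eta}/D^3$ cycles.*

### 5.1 An upper bound

**Proposition 5.2.** *Under the hypotheses of Theorem 3.1, for every integer $D\ge1$ there is a map of distortion at most $18DM$ from $X$ into a metric graph with at most $\beta+5\beta^2/D^2$ cycles.*

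*Proof.* Start from $G$ and give each edge $e$ of $K$ length $\ell_e+2M$. We shall add edges $ab$ of length $\rho(a,b)$. By Lemma 3.2, the *excess* $\operatorname{ex}(u,v)=d_H(u,v)-\rho(u,v)$ of two distinct vertices is nonnegative in the current graph $H$.

Suppose that $u,a,b,v$ lie in this order on a track, with fewer than $D$ edges from $u$ to $a$ and fewer than $D$ from $b$ to $v$. Then (3) gives
$$\operatorname{ex}(u,v)\le\operatorname{ex}(a,b)+4DM. \tag{7}$$

If some pair has excess greater than $8DM$, take a track $v_0,\dots,v_s$ joining it. By (3) the excess is at most $2sM$, so $s>4D$. Consider the $D^2$ pairs formed by one of the first $D$ and one of the last $D$ vertices. By (7), each has excess greater than $4DM$. Add the edge $v_{D-1}v_{s-D+1}$. By (7) again, each now has excess at most $4DM$.

Excesses never increase, so the process stops after at most $\binom n2/D^2\le5\beta^2/D^2$ additions. Lemma 3.3 then gives distortion at most $(8D+10)M$. ∎

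### 5.2 A sparse graph with many rigid paths

We want paths that advance at many different speeds, although each vertex has few neighbours. A path will choose its speed digit by digit, remembering only the sum of the digits chosen. The next lemma shows that this memory suffices if the leading digits are chosen repeatedly.

Fix integers $k\ge1$ and $q\ge2$. Put $T=2^k-1$, $\kappa=2^{k+1}$ and $B=4q$. For $1\le t\le T$, let $2^{\nu}$ be the largest power of $2$ dividing $t$. Define the *level* $j(t)=k-1-\nu$ and the integers
$$a_t=(\kappa B)^{j(t)},\qquad s_t=B^{j(t)}a_t,\qquad c_t=B^{j(t)}\,(a_{t-2^\nu}-a_{t+2^\nu}),$$
where $a_0=a_{2^k}=0$.

The indices $t\pm2^\nu$ are consecutive multiples of $2^{\nu+1}$. Each has lower level than $t$ or belongs to $\{0,2^k\}$. This gives the following inequality and, by telescoping, the following identity:
$$|c_t|\le\frac{s_t}{4\kappa q},\qquad\qquad\sum_{u>t,\ j(u)=i}c_u=B^ia_t\quad\text{for } j(t)<i<k. \tag{8}$$

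For a *word* $\omega\in\{0,\dots,q-1\}^T$, put
$$\operatorname{shift}(\omega)=\sum_ta_t\omega_t,\qquad\operatorname{cost}(\omega)=\sum_t\Big(s_t\omega_t^2+2c_t\omega_t\sum_{u<t}\omega_u\Big).$$
Shifts lie between $0$ and $W:=(\kappa B)^k$. For $v=(v_0,\dots,v_{k-1})\in\{0,\dots,q-1\}^k$, let $\lambda_v=\sum_iv_iB^i$, and let $\omega^v$ be the word with $\omega^v_t=v_{j(t)}$.

**Lemma 5.3.** *The word $\omega^v$ is the unique minimizer of $\Psi_v=\operatorname{cost}-2\lambda_v\operatorname{shift}$ among all words.*

*Proof.* Half the $t$-th partial derivative of $\Psi_v$ at $\omega^v$ is
$$g_t=s_tv_{j(t)}-\lambda_va_t+c_t\sum_{u<t}\omega^v_u+\sum_{u>t}c_u\omega^v_u.$$
By (8), the terms of the last sum with $j(u)>j(t)$ add up to $a_t\sum_{i>j(t)}v_iB^i$. Hence
$$g_t=-a_t\sum_{i<j(t)}v_iB^i+c_t\sum_{u<t}\omega^v_u+\sum_{u>t,\ j(u)\le j(t)}c_u\omega^v_u .$$
The first term has absolute value at most $s_t/4$, because $B=4q$. The rest consists of fewer than $T$ products, each of absolute value at most $s_t/(4\kappa)$.

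Let $\omega^v+\xi$ be another word. The $\xi_t$ are integers, not all zero, with $|\xi_t|<q$. Therefore
$$\Psi_v(\omega^v+\xi)-\Psi_v(\omega^v)=\sum_t\Big(s_t\xi_t^2+2g_t\xi_t+2c_t\xi_t\sum_{u<t}\xi_u\Big)\ge\sum_ts_t|\xi_t|\Big(\frac12-\frac T\kappa\Big)>0.\qquad∎$$

**Lemma 5.4.** *For every integer $h\ge3$ there is a connected simple graph $\Gamma_0$ with at most $C_kh^2q^{k+2}$ edges, where $C_k$ depends only on $k$, and with positive integer lengths at most $2^{k+2}hW^2$. It has a family $\mathcal P$ of at least $hq^{2k}$ rigid paths of $2^kh$ edges each, any two of which share at most $2^{k+1}$ edges.*

*Proof.* Put $J=2^kh$ and $\Lambda=3JW^2$. We build the graph in layers $0,\dots,J$, whose vertices are pairs $(x,y)$ of integers. Layer $0$ consists of the pairs $(x,0)$ with $0\le x<hW$. To make the graph connected, join them all to one extra vertex by edges of length $\Lambda$.

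Let $(x,y)$ be a vertex of layer $l-1$, and let $t=l\bmod2^k$.

- If $t\ne0$, then for each $z\in\{0,\dots,q-1\}$ join it to $(x+a_tz,\,y+z)$ in layer $l$, by an edge of length $\Lambda+s_tz^2+2c_tzy$.
- If $t=0$, join it to $(x,0)$ in layer $l$ by an edge of length $\Lambda$.

Layer $l$ consists of the pairs reached in this way. They satisfy $0\le x<2hW$ and $0\le y<2^kq$, which gives the bound on the number of edges.

By (8), every edge length differs from $\Lambda$ by at most $2q^2\max_ts_t\le W^2$. So any path with more than $J$ edges is longer than any path with $J$ edges.

A path with $J$ edges from layer $0$ to layer $J$ consists of $h$ blocks of $2^k$ edges. It is specified by its starting vertex and one word for each block. Its length is $J\Lambda$ plus the sum of the costs of these words, and its ends determine the sum of their shifts.

Let $\mathcal P$ consist of the $hWq^k\ge hq^{2k}$ paths that use a single word $\omega^v$ in every block. Among paths with $J$ edges and the same ends, minimizing length is the same as minimizing the sum of $\Psi_v$ over the blocks. By Lemma 5.3, the paths of $\mathcal P$ are rigid.

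If two of them share more than $2^{k+1}$ edges, then their intersection, being a path, contains a whole block. This block determines $v$ and then the starting vertex, so the two paths are equal. ∎

### 5.3 Counting graphs

*Proof (of Theorem 5.1).* Fix $k\ge8/\eta$. All constants below depend only on $k$. Let $h=\lceil72D\rceil$, and let $q$ be the largest integer with $C_kh^2q^{k+2}\le\beta$. Since $h=O(\beta^{1/3})$, for large $\beta$ we have $q\ge2$, $q^{k+2}=\Theta(\beta/h^2)$ and $q=O(\beta^{1/k})$. Lemma 5.4 gives a graph with $E\le\beta$ edges and
$$|\mathcal P|\ge hq^{2k}=\Omega\big(\beta^{2-\eta/2}/D^3\big). \tag{9}$$

Take $\tau=2^{k+1}$ and $L=E+9\tau$, and consider the spaces $X(S)$ for all $S\subset\mathcal P$. By Lemma 4.2, each becomes $\beta$-thin when its metric is divided by $17\tau$. Put $\delta=17\tau D$ and $N=\lfloor\beta^{2-\eta}/D^3\rfloor\ge E$. Suppose, for a contradiction, that every $X(S)$ maps with distortion at most $\delta$ into a graph $H_S$ with at most $N$ cycles.

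Let $P\in\mathcal P$. By Lemma 4.3, the distance between its ends in $X(S)$ is $\ell(P)$ if $P\notin S$. If $P\in S$, it is at most
$$\ell(P)-(h-2)\tau/2<\ell(P)-2\delta-2 .$$
So $S$ can be recovered from the distances in $H_S$ between the images of the vertices of $\Gamma$, even if these distances are known only to within $1$.

Mark these images, of which there are at most $E+1$. Repeatedly delete unmarked leaves of $H_S$, and suppress unmarked vertices of degree $2$. All remaining unmarked vertices have degree at least $3$. By the degree sum formula, the resulting graph has at most $Y=2E+3N$ vertices and at most $Y$ edges.

The distances between marked points are bounded by an integer $F\ge2$, independent of $S$, with $F=\beta^{O(1)}$. Replacing each edge length greater than $F$ by $F$ does not change them. Rounding all edge lengths down to multiples of $1/Y$ then changes them by at most $1$.

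The rounded graph is specified by two ends and a length for each edge, and a vertex for each mark. There are at most $(YF)^{4Y}$ possibilities, and each determines at most one $S$. Hence
$$|\mathcal P|\le4Y\log_2(YF)=O\big(\beta^{2-\eta}\log\beta\,/D^3\big).$$
For large $\beta$ this contradicts (9). ∎

## 6 Discussion

For Gromov-Hausdorff approximation with a number of cycles bounded in terms of $\beta$, the worst-case error has order exactly $\sqrt\beta\,M$. A graph homeomorphic to the Reeb graph attains it.

For maps into graphs with distortion a sufficiently large constant times $M$, the worst-case number of cycles is $\beta^{2-o(1)}$. The obstruction here is not specific to graphs. Any data structure that reports the distances between the vertices of $\Gamma$ in $X(S)$ to within $\delta$ determines $S$, and so needs $\Omega(|\mathcal P|)$ bits in the worst case.

Two questions remain open. First, for distortion of order $DM$ with $D$ a small power of $\beta$, our bounds on the number of cycles are $\beta^{2-o(1)}/D^3$ and $O(\beta^2/D^2)$, and we do not know the correct power of $D$.

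Second, our lower bounds concern inequality (1), whose parameter is the fibre diameter. The final theorems of [6] assume that $X$ is $\varepsilon$-close to some graph, and then a good approximation exists by hypothesis. Stretching can destroy the $1$-Lipschitz property of $\pi$, so it would be interesting to know the best error of a $1$-Lipschitz quotient under that assumption.
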